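# Stronger Than a Circle: Sharp Asymptotics for the WPC Value in the Swarm Contamination Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contamination game, opaque robots with a limited sensing range change state by a majority rule. Moshe and Agmon (2022) measure the resilience of a formation by its Weak Point Conquer (WPC) value and state that a dense circle maximizes it. We show that this statement is false, and we determine the true maximum up to the constant in its second-order term. Let $N$ be the sensing range in units of the robot radius. Assume that $N$ is sufficiently large and that the blind radius of a robot is at most half of its range. Then for every $n\ge N$, the largest WPC value of a planar component of at most $n$ robots is $\pi N-\Theta(\sqrt N+N^2/n)$. The dense circle has value $\pi N/3+O(1)$.

## 1 Introduction

The contamination problem asks a swarm to reach consensus while some of its members work toward the opposite outcome. Each agent is healthy or contaminated, and it adopts the state of the majority of the agents it observes. A group can therefore protect itself by choosing a formation in which every exposed member sees many allies.

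Geometry limits this protection, since an agent that supports one ally may hide others. Moshe and Agmon (2022) quantify the resilience of a formation by its WPC value. This is the number of attackers needed to take the formation over by repeatedly conquering its weakest exposed member. Their central theorem (Theorem 11) states that no formation has a larger value than the *optimal dense circle* (ODC), a tightly packed ring whose diameter equals the sensing range.

In this paper we revisit that extremal problem. We first bound the value of every formation by examining its outermost agents. We then construct formations that meet the bound. In them, a few *guards* lie on the boundary and have almost perfect views, and no other agent is exposed.

## 2 Contributions

Let the agents have radius 1, sensing range $S_{max}=N$ and blind radius $S_{min}$. Let $W(n)$ be the largest WPC value of a component of at most $n$ agents. For sufficiently large $N$, $S_{min}\le N/2$ and $n\ge N$, we prove in Theorem 15 that
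$$W(n)=\pi N-\Theta\!\left(\sqrt N+\frac{N^2}{n}\right),$$
with absolute constants. The upper bound holds for every $S_{min}<N$. The range $S_{min}\le N/2$ includes the ratio $S_{min}/S_{max}=1/3$ used by Moshe and Agmon.

With no limit on the population, the maximum is thus $\pi N-\Theta(\sqrt N)$, asymptotically three times the value of the ODC. It also exceeds the bound of about $\pi N/2$ in Lemma 6 of Moshe and Agmon (2022). That lemma gives observed agents disjoint shadows, which the center-to-center visibility rule does not require.

Our construction needs very large $N$. We separately give a small counterexample to the optimality of the ODC at the parameters of the original simulations.

## 3 Related Work

The contamination problem was introduced by Avrahami and Agmon (2019), who used cliques as defensive formations. Moshe and Agmon (2022) defined the fence and the WPC value. They also proposed bounding this value through the half-plane available to an extreme agent, and our upper bound starts from that idea. We know of no later work on the maximum WPC value.

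Visibility among equal discs goes back to the orchard problem of Pólya (1918). Jovanovic et al. (2009) studied how many separated unit discs block all rays from a point. These questions have a single observer, whereas we must serve all exposed agents at once.

To do so we use a discrete *Venetian blind*, a set that looks large from one viewpoint and small from another. This is a classical device in the theory of projections; see Falconer (1986) and Chang, McDonald and Taylor (2023). Our way of finding exposed agents with an empty disc comes from the $\alpha$-shapes of Edelsbrunner, Kirkpatrick and Seidel (1983). The proofs below use no theorem from these papers.

## 4 The Contamination Game

### 4.1 Preliminaries

Agents are closed unit discs in the plane with disjoint interiors, and we identify them with their centers. Two agents *see* each other if their distance lies in $(S_{min},N)$ and the segment between them meets no third disc. A *component* is a finite set of agents of one state whose visibility graph is connected. It is evaluated with no other agents present. The *connectivity factor* $cf(a)$ is the number of other agents that $a$ sees, which we call its *neighbors*.

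A point is *free* if it lies in no disc. An agent $a$ sees a free point $x$ if $S_{min}<|x-a|<N$ and the segment $ax$ meets no other disc.

**Definition 1.** An agent of a set $X$ is *bare* if it sees a free point that no other agent of $X$ sees. The bare agents form the *fence* of $X$. Their smallest connectivity factor in $X$ is denoted by $\delta(X)$.

If $a$ is an agent nearest to a free point $x$, then $ax$ meets no other disc. Indeed, suppose that $p\in ax$ and $|p-b|\le1$ for another agent $b$. Then $|p-x|\ge|a-x|-1$, so $|p-a|\le 1$. Hence $p$ is the midpoint of $ab$, which makes $b$ nearer to $x$ than $a$.

It follows that *$a$ is bare if it lies on the boundary of a closed disc of radius at least $N$ that contains no other center*. To see this, shrink the disc to radius $N$ keeping $a$ on its boundary, and move its center slightly toward $a$. In particular, vertices of the convex hull are bare.

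### 4.2 The WPC Algorithm

The algorithm of Moshe and Agmon repeatedly conquers a bare agent with the fewest unconquered neighbors in the original visibility graph. As in their worked example, the fence is recomputed for the remaining agents after each step. An agent with $d$ unconquered neighbors requires $d+1$ attackers, and conquered agents join the attack. If $d_i$ is this number at step $i\ge1$, the number of attackers that must be supplied is
$$wpc(C)=\max_i\,(d_i+2-i).$$

**Lemma 1.** *However ties are broken,*
$$\delta(C)+1\le wpc(C)\le 1+\max_{\varnothing\ne X\subseteq C}\delta(X).$$

*Proof.* The first step has $d_1=\delta(C)$. Removing agents destroys no line of sight between the others, so $d_i\le\delta(X)$ when $X$ is the set remaining at step $i$. ∎

### 4.3 The Value of a Dense Circle

The ODC is the regular polygon with $\lfloor\pi/\arcsin(2/N)\rfloor$ agents on a circle of diameter $N$.

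**Lemma 2.** *If $S_{min}\le N/2$, the ODC has WPC value $\pi N/3+O(1)$.*

*Proof.* Consider a regular $q$-gon on a circle of diameter $d$, and let $2\le k\le q/2$. Vertex $j$ is at distance $d\,|\sin(j\pi/q)\sin((k-j)\pi/q)|$ from the line through vertices $0$ and $k$. Over $j\ne0,k$ this is smallest at $j=1$, and vertex 1 projects onto the chord. So the chord is unobstructed exactly when
$$d\sin(\pi/q)\sin((k-1)\pi/q)>1.\tag{1}$$
For the ODC, $q=\pi N/2+O(1)$ and $d\sin(\pi/q)=2+O(1/N)$. Thus (1) reads $k>q/6+O(1)$. Chords with $k>q/6$ are longer than $N/2$, so $cf=2q/3+O(1)$. All agents have the same connectivity factor, so $wpc=cf+1$. ∎

The simulations of Moshe and Agmon correspond to $N=24$ and $S_{min}=8$, with an ODC of 37 agents. (Their $D_r$ is called a diameter, but it acts as a radius in their formulas and in this count.) Here (1) holds exactly for $8\le k\le18$, so the ODC has value 23. For the regular 36-gon of diameter 23.9, it holds for $7\le k\le18$, which gives value 24.

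## 5 Bounding the WPC Value

In this section $S_{min}<N$ is arbitrary and all constants are absolute. We fix $\Delta$ with $1\le\Delta\le c_0N$, where $c_0$ is small, and write $\varepsilon=\Delta/N$. We begin with the angle that each neighbor occupies.

**Lemma 3.** *If $a$ sees $b$, and $p$ is a third agent with $|p-a|\le|b-a|$, then $\angle pab>1/|p-a|$.*

*Proof.* Otherwise $p$ projects onto the segment $ab$ and is at distance $|p-a|\sin\angle pab\le1$ from it. ∎

An agent that almost fills a half-plane with neighbors must therefore have a very regular view. Call a neighbor *far* if its distance exceeds $0.999N$.

**Lemma 4.** *Suppose that $cf(a)\ge\pi N-\Delta$ and that the directions of all neighbors of $a$ lie in an arc $I$ of length $\pi+O(\varepsilon)$.*

1. *For $t>0$, only $O(\Delta N/t)$ neighbors are within distance $N-t$ of $a$.*
2. *A subarc of $I$ of length $\beta$ contains the directions of at least $\beta N-O(\Delta)$ far neighbors.*
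3. *A set of agents within $0.9N$ of $a$, whose directions lie in $I$ and are pairwise at least $1/N$ apart, has size $O(\Delta)$.*

*Proof.* Give a neighbor at distance $r$ the arc of length $\min(1/r,2/N)$ centered at its direction. These arcs are disjoint by Lemma 3, so their total length is at most $\pi+O(\varepsilon)$. Hence
$$\sum\big(\min(1/r,2/N)-1/N\big)=O(\varepsilon).$$
Every term is positive, and a neighbor with $r\le N-t$ contributes at least $t/N^2$. This proves the first claim.

In particular, all but $O(\Delta)$ neighbors are far. The arcs of length $1/N$ centered at far neighbors therefore cover $I$ except for measure $O(\varepsilon)$, which gives the second claim. The agents in the third claim have arcs of length $1/N$ that do not overlap each other or, by Lemma 3, those of far neighbors. The third claim follows. ∎

We next show that two nearby bare agents cannot both have such a view when $\Delta$ is too small.

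**Lemma 5.** *If $\delta(X)\ge\pi N-\Delta$, then $\Delta=\Omega(\sqrt N)$.*

*Proof.* Choose coordinates $(u,v)$ so that a hull vertex $g$ is the origin and $X\subseteq\{v\ge0\}$. By Lemma 4(2), $g$ has a neighbor $(u_b,v_b)$ with $0.998N\le u_b\le N$ and $v_b\le A\Delta$, for a constant $A$.

Take a disc of radius $R'=10^{-7}N^2/(A\Delta)\ge N$. Slide its center from $v=-\infty$ along a line $u=u_0$ until the disc first touches a center $g'$. For a generic $u_0$ close enough to $u_b$, it touches only one center, and at that moment it lies in $\{v\le2A\Delta\}$. Thus $g'$ is bare. Its $u$-coordinate is within $\sqrt{4R'A\Delta}<0.0007N$ of $u_0$, so $|g'-(N,0)|\le0.003N$.

The neighbors of $g'$ lie outside the disc. Their directions therefore lie in an arc of length $\pi+2\arcsin(N/2R')=\pi+O(\varepsilon)$, centered within $O(\varepsilon)$ of the positive $v$-direction. Apply Lemma 4(1) and (2) to $g'$. We obtain a set $P$ of at least $N/5$ neighbors at distance $N-O(\Delta)$ from $g'$, at angles $\varphi\in[30^\circ,45^\circ]$ from the negative $u$-direction.

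Each $p\in P$ is within $0.004N$ of $p^*=(N-N\cos\varphi,N\sin\varphi)$. We have $0.51N<|p^*|<0.77N$, and the line $gp^*$ is at distance $N\cos(\varphi/2)<0.966N$ from $(N,0)$. Hence $|p|<0.9N$, and the line $gp$ passes within $0.98N$ of $g'$.

Such a line meets the annulus of width $O(\Delta)$ containing $P$ in total length $O(\Delta)$. Since centers are at least 2 apart, only $O(\Delta)$ points of $P$ are within distance 1 of the line. So every sector of angle $1/N$ at $g$ contains $O(\Delta)$ points of $P$. We can therefore select $\Omega(N/\Delta)$ of them whose directions from $g$ are $1/N$ apart. Lemma 4(3), applied to $g$, gives $N/\Delta=O(\Delta)$. ∎

A strong formation must also be large, because its boundary can turn only slowly.

**Lemma 6.** *If $\delta(X)\ge\pi N-\Delta$, then $|X|=\Omega(N^2/\Delta)$.*

*Proof.* Let $\nu,\nu'$ be unit vectors at angle $\beta\le\pi/2$, and let $g,g'$ be hull vertices extreme in these directions. Suppose that $|g-g'|\le N/10$. Write $\nu'=\nu\cos\beta+e\sin\beta$, where $e$ is a unit vector perpendicular to $\nu$. By Lemma 4(2), $g$ has a far neighbor $b$ in a direction within $O(\varepsilon)$ of $e$. Then
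$$0.9N\sin\beta-O(\Delta)\le(b-g)\cdot\nu'\le(g'-g)\cdot\nu'\le 0.1N\sin\beta,$$
so $\beta=O(\varepsilon)$.

Directions spaced by a large constant times $\varepsilon$ in a quarter circle thus give $\Omega(1/\varepsilon)$ hull vertices that are pairwise more than $N/10$ apart. Each has at least $N$ neighbors, and each agent is within range of $O(1)$ of them. ∎

**Theorem 7.** *There is $c>0$ such that for sufficiently large $N$, every $S_{min}<N$ and every $n\ge N$,*
$$W(n)\le\pi N-c\,(\sqrt N+N^2/n).$$

*Proof.* Take $\Delta=2c(\sqrt N+N^2/n)$ with $c$ small, so that $2\le\Delta\le c_0N$. By Lemmas 5 and 6, every set $X$ of at most $n$ agents has $\delta(X)<\pi N-\Delta$. Apply Lemma 1. ∎

## 6 Attaining the Bound

From now on $S_{min}\le N/2$. We give each guard a half-circle of *supporters*, arranged so that they hide little from the adjacent guards. We then add sparse agents, called *beacons* and *lamps*, to ensure that only guards are bare.

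We choose, in this order, a small constant $\eta\le1/100$, a large integer $K$, a large $D$ and a large $m_0$. Let $m$ be a multiple of 100 with $m_0\le m\le\sqrt N$, and put
$$w=N/m,\qquad\text{so that } m\le\sqrt N\le w.$$
Implicit constants may depend on $\eta$ and $K$ unless called absolute. They depend on $D$ only when written $O_D$. The *tube* of a segment is the set of points within distance 3 of it. Slopes are taken in absolute value.

### 6.1 Guards and Walls

The guards are the vertices of a regular $m$-gon with side $L=N-w$, center $o$ and circumradius $R=\Theta(mN)$. The *depth* of a point $z$ is $y(z)=R-|z-o|$.

The *chart* of a guard $g_0$ has orthonormal coordinates $(u,v)$, with origin $g_0$ and the $v$-axis pointing to $o$. We use it within distance $10N$ of $g_0$. There
$$v-O(w)\le y\le v,$$
and the successive guards are $g_k=(kN,0)+O(w)$. The *cone* of $g_0$ is $\{|u|\le v,\ Dw\le v\le N/2\}$. Let $Z$ be the union of all cones and the disc $\{y\ge N/5\}$. All non-guards will lie in $Z$, and so will have depth at least $Dw/2$.

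Each ordered pair $(g,g')$ of adjacent guards defines a *wall* belonging to $g$. Use polar coordinates $(r,\theta)$ at $g$, with $\theta$ measured from $g'$ toward the interior. Put
$$\theta_0=20D/m,\qquad \alpha=1/\big(N-(40K+4)w\big).$$
The *level* of $\theta\ge\theta_0$ is the number $t=2^k\theta_0$, with $k$ an integer, such that $t\le\theta<2t$. For an integer $j$, *slot* $j$ is the segment
$$\theta=j\alpha,\qquad N-(40K+3)w\le r\le N-3w.$$
The wall consists of the slots satisfying
$$\theta_0\le\theta\le\pi/2-\theta_0,\qquad|\theta-\pi/3|\ge\theta_0,\qquad\theta\ge t+K\alpha.$$

Let $\psi(p)$ be the angle from the inward normal of the side $gg'$ to the ray $g'p$, counted positive toward $g$. The *rails* of level $t$ are the rays from $g'$ with $\psi=i/(mt)$, $i\in\mathbb Z$. A rail of one level is also a rail of every higher level.

For $\theta_0\le\theta\le\pi/2$ and $r=N-O(w)$, we have $N\theta/2\le|p-g'|\le2N\theta$ and
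$$\left|\frac{\partial\psi}{\partial r}\right|=\frac{L\sin\theta}{|p-g'|^2}\in\Big[\frac1{8N\theta},\frac4{N\theta}\Big],\qquad \psi=\frac\theta2+O\Big(\frac1{m\theta}\Big).\tag{2}$$
The last estimate uses $\psi=\theta/2$ at $r=L$. Its error term is $O(1/D)$.

By (2), consecutive rails of a slot's level cross the slot between $w/4$ and $16w$ apart. So at least $2K$ of them cross it. In slot $j$, select the first two crossings with $i\equiv j\pmod K$ and call them its *sites*. They are at least $w$ apart. At most one of them will hold a supporter.

**Definition 2.** A site in a wall of $g$ is *transversal* to a line $\ell$ if $\operatorname{dist}(g,\ell)\le(1-\eta)N$ and its rail makes an angle of at least $\eta$ with $\ell$.

**Lemma 8.** *The sites have the following properties.*

1. *They lie in $Z$, have depth at least $19Dw$, and are pairwise at least $K/2$ apart. The sites in any disc of radius $w/100$ lie on one rail of one wall.*
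2. *The tube of a segment of length at most $7N$ contains $O(1)$ sites transversal to its line.*
3. *In a chart, a site of depth at most $N/2$ within distance 3 of a line of slope at most 1 is transversal to that line.*
4. *If a tube contains both sites of a slot of $g$, its line passes within $9m$ of $g$.*
5. *Each guard has $\pi N-O_D(w)$ slots. If at most one site per slot is occupied, supporters hide only $O(m)$ of a guard's own supporters from it.*

*Proof.* (1) In the chart of $g'$, a site has $v=N\sin\theta+O(w)$ and $|u|=N(1-\cos\theta)+O(w)$. This gives the depth bound and membership in $Z$.

Different walls are at least $w$ apart, as there are three cases. The two walls of one guard are separated by an angle of at least $\theta_0$. Nonadjacent guards are at least $2N-3w$ apart. The annuli of adjacent guards come within $w$ of each other, on the inner side, only where $\theta=\pi/3+O(1/m)$, and these slots were omitted.

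Take two sites of one wall on different rails, and let $t$ be the higher of their levels. Their distance is at least $(Nt/2)\sin(1/(mt))\ge w/4$. Two sites on the same rail have slot numbers differing by at least $K$, so they are at least $K/2$ apart.

(2) Only $O(1)$ walls are relevant. A line within $(1-\eta)N$ of $g$ crosses the annulus of $g$ in two pieces of length $O(w)$. Cover their tubes by $O(1)$ discs of radius $w/100$. The sites in each disc lie on one rail. If they are transversal, that rail meets the tube in length $O(1)$.

(3) Such a site has $\theta<31^\circ$. Its direction from $g$ is within $32^\circ$ of the $u$-axis, and its rail is within $17^\circ$ of the $v$-axis. So the line passes within $N\sin77^\circ+3\le(1-\eta)N$ of $g$, and it meets the rail at an angle of at least $28^\circ$.

(4) The two sites are collinear with $g$ and at least $w$ apart. Extrapolation gives a distance of at most $3+6N/w\le9m$.

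(5) The omitted angles total $O_D(1/m)$, and $O(\log m)$ more slots are omitted at the starts of levels. This gives the count.

Supporters of $g$ do not hide each other from $g$, since $r\sin\alpha>1$. The only other walls within distance less than $N$ of $g$ are the two walls $(g',g)$, whose rails start at $g$. By (2), their sites of level $t$ use $O(mt^2+1)$ rails. These sites are at least $Nt/2$ from $g$, so those on one rail together hide $O(1/t)$ slots. Summing $O(mt+1/t)$ over the dyadic levels gives $O(m)$. ∎

### 6.2 Beacons and Lamps

Put
$$\tau(y)=(y/\sqrt N)^{1/100},\qquad h(y)=y/\tau(y)=\tau(y)^{99}\sqrt N.$$
On $Z$ we have $\tau\ge(D/2)^{1/100}$, which is large. Let $\sigma$ be the rotation of the polygon by 100 steps.

Choose a maximal $\sigma$-invariant family of disjoint discs $B(z,h(y(z)))$ contained in $Z\cap\{y\le N/2\}$. Distinct discs in an orbit are more than $40N$ apart, so no single disc can be added either. We place one *beacon* in each disc, within half its radius of its center.

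Likewise, choose a maximal family of disjoint discs of radius $N^{0.95}$ in $\{y\ge N/5\}$. We place one *lamp position* in each, within half its radius of its center. Guards, beacons and lamp positions are called *posts*.

By maximality, if a disc is eligible for either family, a post of that type lies within three radii of its center. An area count over dyadic ranges of depth shows that a chart contains $O(\tau(Y)^2)$ beacons of depth at most $Y$. So any disc of radius $10N$ contains $O(N^{0.01})$ beacons. It also contains $O(N^{0.1})$ lamp positions.

**Lemma 9.** *The posts can be placed so that the beacons are $\sigma$-invariant and the following hold.*

1. *Posts are pairwise at least $\sqrt N$ apart.*
2. *No tube of a segment of length at most $N$ contains three posts.*
3. *In each chart, $\sum N/|b-s|=O(\sqrt N)$, where the sum is over pairs of distinct posts $b,s$.*

*Proof.* Place the beacons orbit by orbit, in increasing depth of their discs' centers, and then place the lamp positions. We maintain the following condition: among three posts pairwise within $2N$, none is within 10 of the segment joining the other two. The guards satisfy it. It implies (2), since the middle one of three points in a tube is within 6 of the segment joining the others.

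For each earlier pair within range, it suffices to avoid a strip of width $O(\sqrt N)$ around their line. A beacon with parameters $\tau,h$ must avoid $O(\tau^4)$ strips. They cover an $O(\tau^4\sqrt N/h)=O(\tau^{-95})$ fraction of the available area, so a position exists. That position is at least $h/2\ge\sqrt N$ from all earlier posts.

A lamp position must avoid $O(N^{0.2})$ strips. We also keep it at least $N^{0.8}$ from earlier posts. The forbidden area is $O(N^{1.7})$, out of $\Omega(N^{1.9})$.

For (3), charge each pair to its later post. Guards receive $O(1)$. The beacons in one dyadic range of depth receive $O(\tau^4N/h)=O(\tau^{-95}\sqrt N)$, and these amounts sum to $O(\sqrt N)$. Lamp positions receive $O(N^{0.4})$. ∎

The beacons will watch the points very close to shallow agents. Let $a\in Z$ have depth at most $0.3N$. Use the chart of its nearest guard $g_0$, reflected so that $a=(u,v)$ has $0\le u\le N/2+O(w)$, and break ties $\sigma$-invariantly. Then $Dw\le v\le0.31N$, and either $u\le v$ or $v\ge N/5$.

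**Definition 3.** The *windows* $Q_1,Q_2$ of $a$ are the discs of radius $v/1000$ with centers
$$z_1=\begin{cases}(N-v/5,\ v/4)&u\le N/4,\\(N,\ v/4)&u>N/4,\end{cases}\qquad z_2=(u-N+v/10,\ 6v/5).$$
If $v<5Dw$, we set $Q_1=\{g_1\}$ instead.

**Lemma 10.** *Let $|x-a|\le2$. All points of the windows are at distance between $0.51N$ and $N-1$ from $x$. Their directions from $x$ have the forms $(1,-s_1)$ for $Q_1$ and $(-1,s_2)$ for $Q_2$, where*
$$0<s_2\le0.3\,v/N,\qquad 0.7\,v/N\le s_1\le1/2.$$
*Each window that is a disc contains $\Omega(\tau(v))$ beacons, and at least two, whose directions from $a$ are pairwise at least $1/w$ apart.*

*Proof.* If $u\le N/4$, then
$$(0.68N)^2\le|z_1-a|^2\le(N-v/5)^2+(3v/4)^2\le N^2-0.2Nv.$$
If $u>N/4$, then $v\ge N/5$, so $0.52N\le|z_1-a|\le0.79N$. Also $(0.96N)^2\le|z_2-a|^2\le N^2-0.18Nv$.

If $v<5Dw$, then $|a-g_1|=N-O_D(w)$. Since $a\cdot g_1\ge0$, we also have $|a-g_1|^2\le L^2+50D^2w^2\le(N-w/2)^2$. These estimates give the distance bounds. The slopes follow from the coordinates.

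A disc $Q_1$ lies in the cone of $g_1$. The disc $Q_2$ lies in the cone of $g_{-1}$ if $u\le v$, and in $\{N/5\le y\le N/2\}$ otherwise. In either disc, take points spaced $100h(v)$ apart on the middle half of the diameter perpendicular to the line of sight from $a$. Each has a beacon within $4h(v)$. The directions of these beacons differ by at least $h(v)/N\ge1/w$. ∎

### 6.3 Choosing the Occupied Positions

Guards and beacons are always occupied. A fair coin decides whether each lamp position holds a *lamp*. In each slot, a fair coin selects the occupied site. Slots in the same $\sigma$-orbit share a coin, and the coins are otherwise independent. Slots that share a coin are too far apart to occur in the same local event below.

We use a standard observation.

> **(∗)** Suppose that each of $k$ events prescribes the outcomes of $O(1)$ coins, and each coin is involved in $O(1)$ of the events. Then fewer than two events occur with probability $O(e^{-ck})$, for a constant $c>0$.

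Indeed, a greedy choice gives $\Omega(k)$ events on disjoint sets of coins, each of probability $\Omega(1)$.

**Definition 4.** A pair of points $(x,z)$ is *admissible* if $y(z)\ge0.22N$ and $0.8N\le|x-z|\le0.96N$. If $x$ is at distance less than $N/50$ from a guard, we also require $xz$ to have slope at most $2/3$ in that guard's chart.

**Lemma 11.** *With probability $1-o(1)$ as $N\to\infty$, every admissible pair $(x,z)$ has two lamps $s$ within $N/1000$ of $z$ with the following property. Every occupied position other than $s$ within distance 1 of the segment $xs$ is at distance less than $K/4$ from $x$.*

*Proof.* Fix an admissible pair and put $M=\lfloor N^{0.04}\rfloor$. Take $M$ equally spaced points on an arc of length $N/2000$ with center $x$ and midpoint $z$. Choose a lamp position within $3N^{0.95}$ of each, and call these the *targets*. Their directions from $x$ are $\Omega(1/M)$ apart.

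Consider the $M$ tubes from $x$ to the targets. With absolute constants, an arc of length $\beta$ contains $O(1+\beta M)$ of their directions, and a point at distance $r$ from $x$ lies in $O(1+M/r)$ tubes. We drop tubes in three steps.

*Step 1.* For each guard $g$ within $3N$ of $x$, drop the tubes whose line is at distance between $(1-\eta)N$ and $N$ from $g$. If $|x-g|\ge N/100$, also drop those whose line passes within $3\eta N$ of $g$. This drops $O(1+\sqrt\eta M)$ tubes, with an absolute constant.

Every site $p$ in a remaining tube is transversal to its line. The distance condition is immediate. Suppose that the rail of $p$, starting at $g'$, makes an angle less than $\eta$ with the line. Then the line passes within $3\eta N$ of $g'$, so $|x-g'|<N/100$. Hence $|p-g'|\le0.98N$, which gives $\theta<60^\circ$. By (2), the rail is within $31^\circ$ of the $v$-axis of $g'$. But admissibility gives the line slope at most 1, a contradiction.

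No remaining tube contains both sites of a slot. A tube that reaches a site of $g$ has $|x-g|\ge N/100$, so this follows from Lemma 8(4).

*Step 2.* Drop the tubes containing a site at distance between $K/5$ and $M$ from $x$. All such sites lie on one rail, since $M\le w/100$. Let $d$ be the distance from $x$ to the line of this rail.

If such a site $p$ lies in a tube that survived Step 1, then $xp$ makes an angle of at least $\eta/2$ with the rail, as $K$ is large. Hence $d\le|p-x|\le d/\sin(\eta/2)$, and in particular $\Omega(\eta K)\le d\le M$. There are therefore $O(d/(\eta K))$ such sites, each in $O(M/d)$ tubes. We drop $O(M/(\eta K))$ tubes, with an absolute constant.

*Step 3.* At most one post is at distance less than $\sqrt N/2$ from $x$. If its distance is at least $K/5$, drop the tubes containing it. These number $O(1+M/K)$, with an absolute constant. Drop also the $O(N^{0.01})$ tubes containing any other guard or beacon.

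By the choice of $\eta$ and then $K$, at least $M/2$ tubes remain. For each, consider the event that its target is occupied and all its other positions at distance at least $K/5$ from $x$ are vacant. By Lemmas 8(2) and 9(2), this prescribes $O(1)$ distinct coins. Every position involved is at least $M$ from $x$, so each coin is involved in $O(1)$ events. By (∗), two events occur except with probability $O(e^{-cM})$.

Finally, for each pair of unit grid squares containing an admissible pair, choose one representative. There are $O(N^5)$ of them, so a union bound applies. Moving $x$ by at most $\sqrt2$ keeps all points within distance 1 of $xs$ inside the original tube. Since $K/5+\sqrt2<K/4$, the conclusion holds for all admissible pairs. ∎

Call a site $a$ of depth at most $0.3N$ *dark* if, in one of its windows, fewer than two beacons $s$ have the tube of $as$ free of occupied sites other than $a$.

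**Lemma 12.** *With probability at least $1/2$, every guard has $O(\sqrt N)$ dark sites.*

*Proof.* Fix a site $a=(u,v)$ and one of its windows, which is a disc by Lemma 8(1). Consider the tubes to the $\Omega(\tau(v))$ beacons of Lemma 10. Each contains $O(1)$ sites, by Lemma 8(2) and (3).

Other sites within $w/100$ of $a$ lie on its rail, at least $K/2$ from $a$. This rail is within $17^\circ$ of the $v$-axis, and the tubes have slope at most $1/2$, so these sites lie in no tube. Each more distant site lies in $O(1)$ tubes, because the directions are $1/w$ apart.

Drop the tubes containing both sites of a slot. The line of such a tube passes within $9m$ of the slot's guard $g$. If $|a-g|\ge N/10$, this confines its direction to arcs of total length $O(1/w)$, which hold $O(1)$ tubes. If $|a-g|<N/10$, then $a$ lies in the cone of $g$. Every line of slope at most $1/2$ through $a$ then misses $g$ by at least $v/3>9m$.

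By (∗), $a$ is dark with probability $O(e^{-c\tau(v)})$. A site of slot $j$ has $v\ge j/2$, and
$$\sum_{j\ge1}\exp\Big(-c\big(j/(2\sqrt N)\big)^{1/100}\Big)=O(\sqrt N).$$
Apply Markov's inequality to the number of dark sites of 100 consecutive guards. Darkness is $\sigma$-invariant, so the resulting bound holds for all guards. ∎

Fix an outcome satisfying Lemmas 11 and 12. Empty every slot that has a site $p$ of one of the following kinds.

- **(D1)** The site $p$ is dark.
- **(D2)** The site $p$ is within $K$ of a post.
- **(D3)** The site has $y(p)\le N/2$ and lies within $3N/|b-s|$ of the line through two posts $b,s$. Here $p,b,s$ are within $3N$ of one guard, and the line has slope at most 1 in that guard's chart.

Let $C$ be the set of positions that remain occupied. Its members are pairwise at least $K/2$ apart, so their discs are disjoint. Emptying slots preserves the conclusion of Lemma 11.

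### 6.4 The Fence of the Component

**Lemma 13.** *The set $C$ has the following properties.*

1. *It has at most $4mN$ agents, and every guard has $cf\ge\pi N-O_D(w)$.*
2. *Let $a$ be a non-guard of depth at most $0.3N$. Each disc window of $a$ contains two beacons $s$ such that the tube of $as$ contains no third center. If $Q_1=\{g_1\}$, the tube of $ag_1$ contains no third center.*
3. *It is connected.*

*Proof.* (1) There are at most $\pi mN$ supporters and $O(m^2N^{0.1})$ posts.

Rules (D1) and (D2) cost each guard $O(\sqrt N)$ slots. The strip in (D3) is covered by $O(N/|b-s|)$ parallel tubes. So (D3) also costs $O(\sqrt N)$, by Lemmas 8(2), 8(3) and 9(3). A post at distance $r\le N$ from a guard hides $O(N/r)$ of its supporters, and these losses total $O(\sqrt N)$ by Lemma 9(3). Now apply Lemma 8(5) and $m\le\sqrt N\le w$.

(2) If $a$ is a post, Lemma 9(2) excludes other posts from the tube. Rule (D3), applied to the pair $a,s$, excludes supporters.

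If $a$ is a supporter, it is not dark, so each window has two beacons $s$ whose tubes contain no other supporter. Suppose that such a tube contains a post $b\ne s$. The angle between the lines $as$ and $bs$ then has sine at most $3/|b-s|$. So $bs$ has slope at most 1 and passes within $3N/|b-s|$ of $a$. Rule (D3) would have removed $a$.

(3) Adjacent guards see each other, so it suffices to show that every non-guard $a$ sees an agent of smaller depth. For $y(a)\le0.3N$, use $Q_1$ and part (2). Otherwise, take coordinates at $a$ with the second axis pointing to $o$ (arbitrary if $a=o$). Apply Lemma 11 to $x=a$ and $z=a+(0.9N,-0.05N)$. The only agent within $K/4$ of $x$ is $a$ itself, so $a$ sees lamps near $z$, and these have smaller depth. ∎

It remains to show that the attack must begin at a guard.

**Lemma 14.** *Every bare agent of $C$ is a guard.*

*Proof.* Suppose that a free point $x$ is seen by exactly one agent, and that this agent is not a guard.

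*Case 1: $y(x)\le-0.7N$.* We show that for every non-guard $b$ within $N$ of $x$, some guard is strictly nearer to $x$.

If $y(b)\ge N/5$, put $H=-y(x)\ge0.7N$. Some guard is at distance at most
$$\sqrt{H^2+N^2/4}+O(w)<H+N/5\le|x-b|.$$

Otherwise $b$ lies in the cone of a guard $g_0$. In its chart, write $x=(u,-H)$ and $b=(u',v')$. Then $H\ge0.69N$, $|u'|\le v'$ and $Dw\le v'\le0.21N$. If $|u|\le0.65N$, then
$$|x-b|^2-|x-g_0|^2=|b|^2+2(Hv'-uu')>0.$$
If $|u|>0.65N$, the adjacent guard on the side of $x$ is nearer than $b$ in both coordinates.

So the agent nearest to $x$ is a guard, at a distance in $[0.7N,N)$. This guard sees $x$, a contradiction.

In the remaining cases, let $a$ be the agent at distance less than $K/4$ from $x$, if one exists. It is unique. Let $J$ be the arc of directions of the rays from $x$ that meet its disc, and let $J$ be empty if there is no such agent. Since $x$ is free, $J$ has length less than $\pi$. As $x$ is not seen by two lamps, Lemma 11 gives:

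> **(∗∗)** For every admissible pair $(x,z)$, the arc $J$ contains the direction of a point within $N/1000$ of $z$.

*Case 2: $-0.7N<y(x)\le-N/50$.* Here $J$ is empty. In the chart of the nearest guard, $z=x+(0,0.95N)$ gives an admissible pair, contradicting (∗∗).

*Case 3: $y(x)\ge0.29N$.* Take coordinates at $x$ with the second axis pointing to $o$ (arbitrary if $x=o$). Apply (∗∗) to $x+(\pm0.9N,-0.05N)$ and $x+(0,0.9N)$. The three resulting directions lie in no half-circle, a contradiction.

*Case 4: $-N/50<y(x)<0.29N$.* Apply (∗∗) to $x+(\pm0.8N,0.4N)$ in the chart of the nearest guard. Then $J$ is longer than $120^\circ$, so $|x-a|<2$. Moreover, $J$ contains the direction $(0,1)$ of every nearby chart.

Suppose that $a$ is not a guard. Each agent $s$ given by Lemma 13(2) is within range of $x$ by Lemma 10, and only $a$ can obstruct $xs$. Since $x$ is seen neither by a guard nor by two beacons, $J$ contains a direction to each window. These are $d_1=(1,-s_1)$ and $d_2=(-1,s_2)$, with $s_1>s_2$. But
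$$d_1+d_2+(s_1-s_2)(0,1)=0,$$
which is impossible for three directions in an arc shorter than $\pi$.

Suppose finally that $a=g_0$ is a guard. The guards $g_{\pm1}$ are within range of $x$, and only $g_0$ can obstruct them. So $J$ contains both their directions, as well as $(0,1)$. In the chart of $g_0$, these guards have $v=O(w)$, while every non-guard within range of $x$ has $v\ge Dw/2$. The direction of every such non-guard thus lies between those of $g_{-1}$ and $g_1$, inside $J$. All of them are hidden from $x$ by $g_0$, a contradiction. ∎

We can now combine the construction with the upper bound.

**Theorem 15.** *There are absolute constants $c_1,c_2,N_0>0$ such that, whenever $N\ge N_0$, $0\le S_{min}\le N/2$ and $n\ge N$,*
$$\pi N-c_2\Big(\sqrt N+\frac{N^2}n\Big)\le W(n)\le\pi N-c_1\Big(\sqrt N+\frac{N^2}n\Big).$$

*Proof.* The upper bound is Theorem 7. For the lower bound, let $m$ be the largest multiple of 100 not exceeding $\min(\sqrt N,\,n/(4N))$. If $m<m_0$, then $n=O(N)$, and the bound is trivial for large $c_2$. Otherwise, Lemmas 1, 13 and 14 give a component of at most $n$ agents with
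$$wpc(C)\ge\delta(C)+1\ge\pi N-O_D(N/m).$$
Since $N/m=O(\sqrt N+N^2/n)$ and $\eta,K,D$ are fixed, the bound follows. ∎

**Corollary 1.** *For $S_{min}\le N/2$ and sufficiently large $N$, the largest WPC value of any component is $\pi N-\Theta(\sqrt N)$. Its ratio to the value of the ODC tends to 3 as $N\to\infty$.*

*Proof.* Apply Theorem 15 with $n\ge N^{3/2}$, and use Lemma 2. ∎

## 7 Conclusions and Future Work

For a large sensing range and $S_{min}\le S_{max}/2$, we determined the largest WPC value and its dependence on the population, up to the constant in the second-order term. Dense circles reach about a third of the unrestricted maximum. Maximizing the WPC value therefore does not reduce to forming circles. In particular, the obstruction to moving a uniform circle (Theorem 12 of Moshe and Agmon (2022)) does not by itself rule out optimal formations for a distributed swarm.

Our results concern the static WPC measure, and we do not show how a swarm could build or move the new formations. The construction also relies on the rule that only bare agents can be attacked. Natural next steps are to find the maximum when any agent can be attacked, to treat $S_{min}>S_{max}/2$, and to find good formations for small $N$.

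## References

Avrahami and Agmon (2019). Paper introducing the swarm contamination problem, as cited in Moshe and Agmon (2022).

Chang A, McDonald A and Taylor K (2023). Prescribed projections and efficient coverings by curves in the plane. arXiv:2310.08776.

Edelsbrunner H, Kirkpatrick D and Seidel R (1983). On the shape of a set of points in the plane. *IEEE Transactions on Information Theory* 29: 551–559.

Falconer KJ (1986). Sets with prescribed projections and Nikodym sets. *Proceedings of the London Mathematical Society* 53: 48–64.

Jovanovic N, Korst J, Clout R, Pronk V and Tolhuizen L (2009). Candle in the woods: asymptotic bounds on minimum blocking sets. *Symposium on Computational Geometry*.

Moshe L and Agmon N (2022). Too global to be local: swarm consensus in adversarial settings. arXiv:2209.08587.

Pólya G (1918). Zahlentheoretisches und Wahrscheinlichkeitstheoretisches über die Sichtweite im Walde. *Archiv der Mathematik und Physik* 27: 135–142.
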